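# Tight Bounds on Steps Versus Wasted Transfers for a Class of Online Discrete Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the allocation of $K$ identical resources to $N$ users with separable, strictly convex costs, when finite differences of the costs can be observed only at the feasible allocation in use. The ordinal algorithm of Cassandras, Dai, and Panayiotou moves one resource per step and, when the optimum is unique, wastes at most $N$ transfers. We determine how far such a scheme can be accelerated. Suppose the initial allocation is known to be within $D$ transfers of an optimum and at most $W$ transfers may be wasted, where $1\le W\le D$. Up to absolute constant factors, the worst-case number of steps needed is $(D/W)^2\ln(1+W\min\{N,W\}/D)+\ln D$. The lower bound holds for randomized schemes that see exact values and succeed with probability $1/2$. The upper bound is attained by a deterministic scheme that only compares observed differences. Thus, for $N\le D$ and waste at most $N$, moving one resource per step is optimal up to a constant factor if $N=O(\sqrt D)$, and is not if $N/\sqrt D\to\infty$.**

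***Index Terms*—Lower bounds, online algorithms, ordinal optimization, resource allocation.**

## I. Introduction

Reallocating buffers, channels, or time slots in a running system has two costs. Each allocation must be observed for some time before the next is chosen, and each resource that changes hands must be released and reassigned. The basic problem is

$$(\boldsymbol{RA})\qquad \min\ \sum_{i=1}^N L_i(n_i)\quad\text{s.t.}\quad \sum_{i=1}^N n_i=K,\quad n_i\in\{0,\dots,K\}$$

where the convex costs $L_i$ are unknown and can only be examined near the current allocation.

Cassandras, Dai, and Panayiotou [1] gave an online algorithm for $(\boldsymbol{RA})$ that keeps every allocation feasible and is driven by comparisons of finite differences. It is very economical with transfers. If a unique optimum is $D$ transfers away, the proof of [1, Lemma 3.2] shows that the algorithm makes at most $D+N$ transfers in at most $D+2(N-1)$ steps. A faster scheme must move many resources at once, and may later have to undo some of those moves. We call transfers beyond the minimum *waste*, and ask how many steps a given allowance of waste can save.

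Earlier work treats other measures or the extreme cases. The convergence rate of the stochastic version of [1] is studied in [2], and a continuous surrogate method is developed in [3]. Steepest descent follows a shortest path to an optimum, so it takes $D$ steps without waste; Shioura [4] proves this for all M-convex functions. Its long-step variant [5] evaluates the cost away from the current point. When evaluations are unrestricted, $(\boldsymbol{RA})$ is a selection problem in sorted lists, with known optimal comparison bounds [6]–[8] and fast parallel algorithms [9]. These results do not charge for moving to the point of evaluation. Searching for a single threshold with a penalty for overshooting is studied in [10], and learning several thresholds is studied in terms of regret in [11]. We know of no earlier determination of the trade-off between steps and waste for $(\boldsymbol{RA})$.

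In this paper, we show that for all $N\ge2$ and $1\le W\le D\le K$, the number of steps needed to reach an optimum from distance at most $D$, with waste at most $W$, is within absolute constant factors of

$$\Phi=\Big(\frac DW\Big)^2\ln\Big(1+\frac{W\min\{N,W\}}{D}\Big)+\ln D. \tag{1}$$

The term $\ln D$ is the familiar cost of bisection. The contribution is the first term, in both directions.

Two features of (1) deserve attention. First, the dependence on $D/W$ is linear for two users but becomes quadratic, with an additional logarithm, once $\min\{N,W\}$ exceeds $D/W$. This is because two risks multiply. A user may stop benefiting at any moment, so its holding can safely grow only by a factor of about $1+W/D$ per step. A highly ranked user may also turn out to deserve all remaining resources, so only about $W$ resources can be committed to users ranked below it. Second, randomization and cardinal information improve on deterministic ordinal schemes by at most a constant factor.

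Section II defines the model. Section III presents an ordinal algorithm that attains (1), and Section IV proves the lower bound. Section V applies the results to the algorithm of [1] and to noisy observations, and Section VI concludes. The lemmas are proved in the appendices.

## II. Characterization of Optimal Allocations and Waste

Let $N\ge2$, and let $\mathcal S$ be the set of feasible allocations $\boldsymbol s=[n_1,\dots,n_N]$ of $(\boldsymbol{RA})$. Write $\Delta L_i(m)=L_i(m)-L_i(m-1)$. As in [1], we assume the following.

A1) The cost is $L(\boldsymbol s)=\sum_i L_i(n_i)$.

A2) $\Delta L_i(m+1)>\Delta L_i(m)$ for all $i$ and $1\le m<K$.

A pair $(i,m)$ with $1\le m\le K$ is a *slot*, and its *value* is $\Delta L_i(m)$. It is *occupied* if $m\le n_i$ and *empty* otherwise. The number of transfers needed to pass from $\boldsymbol s$ to $\boldsymbol s'$ is

$$d(\boldsymbol s,\boldsymbol s')=\tfrac12\sum_i|n_i-n_i'|.$$

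This is also the number of slots occupied in $\boldsymbol s'$ but not in $\boldsymbol s$.

Given an initial allocation $\boldsymbol s_0$, let $\prec$ order the slots by value. Ties are broken first in favor of slots occupied in $\boldsymbol s_0$, and then by user index. By A2), the first $K$ slots form an allocation $\boldsymbol s^*=[n_1^*,\dots,n_N^*]$. Up to a constant, $L(\boldsymbol s)$ is the total value of the occupied slots. Hence $\boldsymbol s^*$ is optimal, and it is an optimum nearest to $\boldsymbol s_0$.

A *scheme* is given $\boldsymbol s_0$ and integers $1\le W\le D\le K$, with the guarantee that $d(\boldsymbol s_0,\boldsymbol s^*)\le D$. The choice $D=K$ is always valid. At step $k=0,1,\dots$ the system operates under $\boldsymbol s_k=[n_{1,k},\dots,n_{N,k}]\in\mathcal S$, and the scheme observes

$$\Delta L_i(n_{i,k}),\quad \Delta L_i(n_{i,k}+1),\qquad i=1,\dots,N \tag{2}$$

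whenever these slots exist. It then chooses any $\boldsymbol s_{k+1}\in\mathcal S$, using all past observations and possibly a random seed. The scheme is *ordinal* if it uses the observed values only by comparing them.

The *waste* up to step $k$ is

$$w_k=\sum_{h<k}d(\boldsymbol s_h,\boldsymbol s_{h+1})+d(\boldsymbol s_k,\boldsymbol s^*)-d(\boldsymbol s_0,\boldsymbol s^*). \tag{3}$$

By the triangle inequality, $w_k$ is nondecreasing. A run is *$(R,W)$-successful* if $\boldsymbol s_k=\boldsymbol s^*$ and $w_k\le W$ for some $k\le R$. The scheme is not required to recognize that it has succeeded.

## III. Online Ordinal Optimization Algorithm

The algorithm has three stages. The first covers most of the distance and accounts for the first term of (1). The second encloses $\boldsymbol s^*$ in a small box, and the third shrinks the box to a point.

Several ingredients are borrowed. Representing a block of slots by one of its members, and pruning by weighted quantiles, come from selection algorithms [6], [8]. Geometrically growing steps are used in unbounded search [12] and in sign-based descent [13]. The new element is the combination of such steps with a common limit on transfers, together with the analysis of its waste.

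Fix an integer $\omega$ with $1\le\omega\le D/160$, and set

$$\eta=\frac\omega D,\quad \zeta=\eta\min\{N,\omega\},\quad a=\Big\lfloor\frac{\omega}{\min\{N,\omega\}}\Big\rfloor,\quad B=\Big\lfloor\frac{a\zeta}{\ln(1+\zeta)}\Big\rfloor. \tag{4}$$

Also let $g(x)=a+\lfloor\eta x\rfloor$, $E=8\omega$, $t=\lfloor\log_2E\rfloor+1$, and $b=\lceil E/t\rceil$.

**Stage 1 (exchange).** Let $n_i^-$ and $n_i^+$ be the smallest and largest holdings of user $i$ so far. Each step proceeds as follows.

**1.1** Call a slot $(i,m)$ *active* if

$$n_i^--g(n_{i,0}-n_i^-)<m\le n_i^++g(n_i^+-n_{i,0}). \tag{5}$$

**1.2** Give each active slot $(i,m)$ a *reference*. If $m>n_{i,0}$, the reference is $(i,p+1)$, where $p$ is the largest value below $m$ that $n_i^+$ has taken. If $m\le n_{i,0}$, it is $(i,p)$, where $p$ is the smallest value not below $m$ that $n_i^-$ has taken. The *key* of the slot is the pair (reference, $m$). Keys are compared lexicographically, with $\prec$ on references.

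**1.3** List the empty active slots $e_1,e_2,\dots$ by increasing key, and the occupied active slots $f_1,f_2,\dots$ by decreasing key. Let $r\le B$ be the largest index for which $e_r$ has a smaller key than $f_r$. If there is none, end the stage and call the current allocation $\bar{\boldsymbol s}=[\bar n_1,\dots,\bar n_N]$. Otherwise, fill $e_1,\dots,e_r$ and vacate $f_1,\dots,f_r$.

Every reference has been observed, and each user's keys increase with $m$. Step 1.3 therefore yields a feasible allocation at distance $r$ from the previous one.

**Stage 2 (bracketing).** This stage finds bounds $\alpha_i\le n_i^*\le\beta_i$.

**2.1** Let $G_1$ be the longest, possibly empty, prefix of the users that holds at most $K/2$ resources under $\bar{\boldsymbol s}$. Let $j$ be the next user, and let $G_2$ contain the rest. Set $\beta_j=\min\{K,\bar n_j+E\}$.

**2.2** For each nonempty $G\in\{G_1,G_2\}$, start from $\bar{\boldsymbol s}$ and perform $3t$ steps, writing $x_i$ for the total received so far by $i\in G$. In each step, go through $G$ in the $\prec$-order of the users' lowest empty slots. Give user $i$ a further $x_i+1$ resources, stopping as soon as $b$ have been given in that step, so that the last user served may get fewer. Take these resources from users outside $G$. After the $3t$ steps, set $\beta_i=\bar n_i+x_i$ for $i\in G$ and return to $\bar{\boldsymbol s}$.

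**2.3** Perform the mirror image of 2.2 on $\{1,\dots,N-1\}$. Users are taken in decreasing order of their highest occupied slots. A user that has given up $x_i$ resources gives user $N$ a further $x_i+1$, or all it has if that is less, with the same limit $b$ per step. Set $\alpha_i=\bar n_i-x_i$ for $i<N$ and $\alpha_N=\max\{0,\bar n_N-E\}$, and return to $\bar{\boldsymbol s}$.

**Stage 3 (pruning).** Let $z_i=\beta_i-\alpha_i$, $Z=\sum_iz_i$, and $\kappa=K-\sum_i\alpha_i$. Repeat the following until $Z=0$.

**3.1** For each $i$ with $z_i>0$, let $c_i=\lceil3z_i/4\rceil$. Set $m_i=\alpha_i+c_i$ if $\kappa\le Z/2$, and $m_i=\beta_i+1-c_i$ otherwise. Observe the slots $(i,m_i)$, using the feasible allocations described in Appendix I.

**3.2** If $\kappa\le Z/2$, list these slots in increasing order and find the first at which the running sum of the $c_i$ exceeds $\kappa$. Set $\beta_i=m_i-1$ for that slot and all later ones. If $\kappa>Z/2$, use decreasing order and the threshold $Z-\kappa$, and set $\alpha_i=m_i$ instead.

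**3.3** Move to any feasible allocation in the new box.

### A. Properties of the Resource Allocation Process

*Lemma 3.1:* Stage 1 ends after at most $3+24\eta^{-2}\ln(1+\zeta)$ steps and at most $d(\boldsymbol s_0,\boldsymbol s^*)+28\omega$ transfers. Moreover, $d(\bar{\boldsymbol s},\boldsymbol s^*)\le8\omega$.

*Lemma 3.2:* Stage 2 takes $O(\ln E)$ steps and at most $36E$ transfers. The resulting box contains $\boldsymbol s^*$ and $\bar{\boldsymbol s}$ and has $Z\le20E$.

*Lemma 3.3:* Stage 3 ends at $\boldsymbol s^*$ after $O(\ln E)$ steps and at most $2160E$ transfers.

The proofs are in Appendix I.

*Theorem 1:* There is an absolute constant $C$ with the following property. Under A1) and A2), for all $N\ge2$ and $1\le W\le D\le K$, a deterministic ordinal scheme stops at $\boldsymbol s^*$ within $C\Phi$ steps, with waste at most $W$, on every instance with $d(\boldsymbol s_0,\boldsymbol s^*)\le D$.

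*Proof:* If $W\ge18000$, take $\omega=\lfloor W/18000\rfloor$. By Lemmas 3.1–3.3, the waste is at most

$$28\omega+2196E=17596\,\omega\le W.$$

Since $W/36000\le\omega\le W$ and $E\le D$, the number of steps is $O(\Phi)$.

If $W<18000$, use steepest descent: fill the first empty slot and vacate the last occupied slot, as long as the former precedes the latter. Both slots are observed in (2). Each such step reduces the distance to $\boldsymbol s^*$ by one, so there are at most $D$ steps and no waste. This suffices because

$$\Phi\ge (D/W)^2\ln(1+W/D)\ge (D/W)\ln2. \qquad\blacksquare$$

## IV. Lower Bound for Online Optimization

In this section we fix a randomized scheme and an integer $R$. We assume that the scheme is $(R,W)$-successful with probability at least $1/2$ on every instance with $d(\boldsymbol s_0,\boldsymbol s^*)\le D$. Following Yao [14], we run it on a random instance.

Let $\boldsymbol s_0=[0,\dots,0,K]$. For integers $\ell_1,\dots,\ell_{N-1}\in\{0,\dots,D\}$, define $L_i(0)=0$ and $\Delta L_i(m)=v_i(m)+m/(K+1)$, where

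$$v_i(m)=\begin{cases}i,&m\le\ell_i\\ N+i,&m>\ell_i\end{cases}\quad(i<N),\qquad v_N(m)=\begin{cases}0,&m\le K-D\\ N,&m>K-D.\end{cases} \tag{6}$$

Assumptions A1) and A2) hold, and all slot values are distinct. At the unique optimum, user $N$ has handed up to $D$ resources to users $1,2,\dots$ in that order:

$$n_i^*=\min\Big\{\ell_i,\ \Big(D-\sum_{j<i}\ell_j\Big)^+\Big\},\qquad i<N. \tag{7}$$

In particular, $d(\boldsymbol s_0,\boldsymbol s^*)\le D$.

### A. Properties of Runs on the Hard Instances

*Lemma 4.1:* For each value of the seed, the following hold.

P1: Fix all $\ell_j$ with $j\ne i$. For all choices $\ell_i\ge x$, the allocations are the same up to and including the first step at which $n_{i,k}\ge x$.

P2: $w_k\ge\sum_{i<N}\big(\max_{h\le k}n_{i,h}-n_i^*\big)^+$ for every $k$.

*Lemma 4.2:* $R\ge\max\{1,\ D/(4W),\ (\ln D)/3\}$.

Lemma 4.2 settles the cases in which $N$, $W$, or $D/W$ is bounded. For the remaining cases, take integers $1\le q\le N-1$, $u\ge1$, and $\rho\ge3$, and a real number $T>0$. Put

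$$V=\rho u,\qquad U=\rho^2u,\qquad J=\ln\rho.$$

We require

$$48quJ\le D,\quad 4U\le D,\quad UJ\ge8W,\quad \frac UW\le T\le\min\Big\{\frac{VJ}4,\frac{quJ^2}{256W}\Big\}. \tag{8}$$

Let $\ell_j=0$ for $j>q$. Let $\ell_1,\dots,\ell_q$ be independent of each other and of the seed, with values in $\{u,\dots,U\}$ and

$$\Pr[\ell_i\ge x]=u/x,\qquad x=u,\dots,U. \tag{9}$$

This is the truncated equal-revenue distribution of auction theory. Under it, every scale between $u$ and $U$ contributes equally to the mean.

The *base run* is the run on this instance. For $i\le q$, the *$i$th auxiliary run* uses the same seed and instance, except that $\ell_i$ is replaced by $D$. Let $\sigma_i$ and $\tau_i$ be the first steps of that run at which user $i$ holds at least $V$ and at least $U$ resources, respectively. We define four events, all in terms of the $i$th auxiliary run:

- $\mathcal E_i$: $\tau_i\le R$ and $w_{\tau_i}\le W$.
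- $\mathcal F_i$: $\mathcal E_i$ occurs and $\tau_i-\sigma_i+1<T$.
- $\mathcal H_i$: $\mathcal E_i$ occurs, and some user $j$ with $i<j\le q$ and $\ell_j=U$ holds at least $V$ resources at some step $k\le\tau_i$.
- $\mathcal G_i=\mathcal E_i\setminus(\mathcal F_i\cup\mathcal H_i)$.

These events are independent of $\ell_i$. The next two lemmas express the two risks described in the introduction.

*Lemma 4.3:* Under (8), $\sum_{i\le q}\Pr[\mathcal F_i]\le q/8$.

*Lemma 4.4:* Under (8), $\Pr[\mathcal H_i]\le1/8$ for every $i\le q$.

To choose the parameters, write

$$M=\min\{N,W\},\qquad Q=D/W,\qquad z=M/Q,\qquad C_0=2\cdot10^6.$$

Then $\Phi=Q^2\ln(1+z)+\ln D$.

*Lemma 4.5:* If $M,Q\ge C_0$, then (8) can be satisfied with $Tq/\rho^2\ge c_1Q^2\ln(1+z)$, where $c_1>0$ is an absolute constant.

The proofs of Lemmas 4.1–4.5 are in Appendix II.

### B. Number of Steps

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $1\le W\le D\le K$. If a scheme observing (2) is $(R,W)$-successful with probability at least $1/2$ on every instance satisfying A1), A2), and $d(\boldsymbol s_0,\boldsymbol s^*)\le D$, then $R\ge c\Phi$.

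*Proof:* By Lemma 4.2, it suffices to bound $Q^2\ln(1+z)$ by a constant multiple of $R$.

*Case 1:* $M<C_0$. By Lemma 4.2, $Q^2\ln(1+z)\le QM\le4C_0R$.

*Case 2:* $Q<C_0$. Since $z\le D$, Lemma 4.2 gives $Q^2\ln(1+z)\le C_0^2(1+\ln D)\le4C_0^2R$.

*Case 3:* $M,Q\ge C_0$. Choose the parameters by Lemma 4.5. From (9), the mean of $\ell_i$ is at most $u(1+2J)\le3uJ$. Markov's inequality and (8) give

$$\Pr\Big[\sum_j\ell_j>D/2\Big]\le1/8.$$

If $\sum_j\ell_j\le D/2$, then (7) gives $n_i^*\ge D/2\ge U$ in the $i$th auxiliary instance, so success in that run implies $\mathcal E_i$. Hence $\Pr[\mathcal E_i]\ge3/8$. By Lemmas 4.3 and 4.4,

$$\sum_{i\le q}\Pr[\mathcal G_i]\ge q/8. \tag{10}$$

Call user $i$ *slow* if $\ell_i=U$ and $\mathcal G_i$ occurs. For a slow user, P1 shows that the base run agrees with the $i$th auxiliary run through step $\tau_i$.

Suppose $i<j$ are both slow. Then $\sigma_j$ is the first step of the base run at which $j$ holds at least $V$ resources. Since $\mathcal H_i$ fails, $\sigma_j>\tau_i$. The intervals $[\sigma_i,\tau_i]$ of the slow users are therefore disjoint. Each lies in $[1,R]$ and contains at least $T$ steps, so there are at most $R/T$ slow users.

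Finally, the event $\ell_i=U$ has probability $\rho^{-2}$ and is independent of $\mathcal G_i$. Taking expectations and using (10),

$$R\ge \frac{T}{\rho^2}\sum_{i\le q}\Pr[\mathcal G_i]\ge\frac{Tq}{8\rho^2}\ge\frac{c_1}8Q^2\ln(1+z). \qquad\blacksquare$$

*Remark:* Properties P1 and P2 still hold if the scheme observes $L_i(m)$ for all $m\le n_{i,k}+1$. Only the bound $R\ge(\ln D)/3$ uses more about the observations. Thus, when $D/W\ge C_0$, the first term of (1) remains a lower bound even with this extra information. Also, in Case 3 it is enough that the run come within distance $D/4$ of $\boldsymbol s^*$, since user $i$ then holds at least $D/4\ge U$ resources.

## V. Applications

Let $R^*(N,D,W)$ be the least $R$ for which some scheme meets the hypothesis of Theorem 2. Theorems 1 and 2 give $R^*=\Theta(\Phi)$, uniformly in $K\ge D$. Taking $W=N$ matches the waste guarantee of [1], and substitution in (1) gives the following.

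*Corollary 5.1:* For $2\le N\le D$,

$$R^*(N,D,N)=\begin{cases}\Theta(D),&N\le\sqrt D\\ \Theta\big((D/N)^2\ln(1+N^2/D)+\ln D\big),&N\ge\sqrt D.\end{cases}$$

Hence, when $N=O(\sqrt D)$, no scheme with the waste guarantee of [1] improves on its $D+2(N-1)$ steps by more than a constant factor. When $N/\sqrt D\to\infty$, the same guarantee is achieved in $o(D)$ steps. When $N$ is proportional to $D$, it is achieved in $O(\ln N)$ steps.

Next, suppose that a fraction $\epsilon$ of the distance bound may be wasted.

*Corollary 5.2:* Let $W=\epsilon D$, where $0<\epsilon\le1$. Then $R^*=\Theta(\epsilon^{-1}+\ln D)$ for $N=2$. For any $N\le W$,

$$R^*=\Theta\big(\epsilon^{-2}\ln(1+\epsilon N)+\ln D\big).$$

In the stochastic setting of [1], the differences (2) are estimated from a sample path of length $f(k)$. Both bounds carry over under the following conditions.

*Theorem 3:*

1) Suppose that the distribution of the data at each step, given the past and the observation length, depends on the costs only through (2). Then the bound of Theorem 2 holds for every choice of the lengths $f(k)$.

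2) Suppose that any two slot values differ by at least $\gamma>0$. Suppose also that each estimate, given the past, has error at least $\gamma/2$ with probability at most $\theta$. Run the scheme of Theorem 1 on the first estimate of each slot. With $R=C\Phi$, it is $(R,W)$-successful with probability at least $1-2N(R+1)\theta$.

*Proof:* For 1), the data can be generated from (2) and independent random numbers, which we include in the seed. For 2), the noiseless run observes at most $2N(R+1)$ values. As long as all errors are below $\gamma/2$, every comparison has its noiseless outcome and the two runs agree. A union bound completes the proof. $\blacksquare$

## VI. Conclusions and Future Work

For separable, strictly convex costs observed through (2), we have determined the trade-off between steps and wasted transfers up to absolute constant factors. The result shows when the algorithm of [1] can be accelerated without weakening its waste guarantee, and by how much.

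The constants in our proofs are very large, and we have not tried to optimize them. Unlike the deterministic algorithm of [1], ours takes $D$ and $W$ as inputs, stores observations from earlier steps, and need not decrease the cost at every step. Three questions remain open here: the trade-off when waste is measured relative to an unknown initial distance, the optimal total observation time under noise, and the trade-off for nonseparable costs.

## Appendix I
## Proofs of the Lemmas of Section III

*Proof of Lemma 3.1:* We have $1\le\zeta/\ln(1+\zeta)\le1+\zeta$ and $\eta\omega/2\le a\zeta\le\eta\omega$. It follows from (4) that

$$a\le B\le a(1+\zeta)\le2\omega,\qquad \frac{\eta\omega}{4\ln(1+\zeta)}\le B\le\frac{\eta\omega}{\ln(1+\zeta)}. \tag{11}$$

*Termination.* The quantities $n_i^\pm$ change only finitely often. Between changes the keys are fixed, and each step replaces occupied slots by slots with smaller keys. The stage therefore ends. At the end, every occupied active slot has a smaller key than every empty active slot.

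*Behavior of the keys.* An active slot stays active. Its key never changes after the step in which it is first filled or vacated. Before that step, the key can only increase if the slot is empty, and only decrease if it is occupied. Thus the current key of an empty active slot is at most its final key, and that of an occupied active slot is at least its final key. Equality holds for slots filled or vacated in the current step.

Call a slot *missing* if it is currently empty but occupied in $\bar{\boldsymbol s}$, and *surplus* if the reverse holds. Comparison with the final keys gives three facts about each step.

1) Every active missing slot has a smaller key than every active surplus slot.
2) If a slot that is not missing is filled, then all active missing slots are filled, because their keys are smaller. Likewise, if a slot that is not surplus is vacated, then all active surplus slots are vacated.
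3) A step cannot both fill a slot that is not missing and vacate a slot that is not surplus. Otherwise, a finally empty slot would have a smaller final key than a finally occupied one.

*Counting the steps.* Consider a step with $r\ge1$, and let $\delta=d(\boldsymbol s_k,\bar{\boldsymbol s})$. There are $\delta$ missing and $\delta$ surplus slots, and $\delta\ge1$ by 3). Let $\mu$ and $\nu$ be the numbers of active missing and active surplus slots. By 1), $r\ge\min\{\mu,\nu,B\}$. By 2), the step fills $\min\{r,\mu\}$ missing slots and vacates $\min\{r,\nu\}$ surplus slots. There are three cases.

*Case 1:* $\min\{\mu,\nu\}\ge\min\{B,\delta\}$. If $\delta\ge B$, then $r=B$ and the distance to $\bar{\boldsymbol s}$ falls by $B$. If $\delta<B$, then $\mu=\nu=\delta$, and 3) forces $r=\delta$. In that case $\bar{\boldsymbol s}$ is reached and the stage ends.

*Case 2:* $\mu\le\nu$ and $\mu<\min\{B,\delta\}$. All active missing slots are filled, and some missing slot is inactive.

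Take the last step of this kind and an inactive missing slot $(i,m)$ at that step. This slot lies above the active range of user $i$, both then and at all earlier steps. Consequently, at every Case 2 step, all empty active slots of user $i$ are missing and are filled. So $x=n_i^+-n_{i,0}$ increases by $g(x)$, and $g(x)\le\mu<B$.

Since $a\ge1$, we have $g(x)\ge(a+\eta x)/2$. Each such step therefore multiplies $a+\eta x$ by at least $1+\eta/2$. At the start of each, $a+\eta x<g(x)+1\le B$. Using $\ln(1+\eta/2)\ge\eta/3$ and (11), the number of Case 2 steps is at most

$$T_0=1+3\eta^{-1}\ln(1+\zeta).$$

*Case 3:* $\nu<\mu$ and $\nu<\min\{B,\delta\}$. The same argument, applied to an inactive surplus slot and $n_i^-$, shows that there are at most $T_0$ such steps.

By (11), $T_0B\le5\omega$. Cases 2 and 3 thus make at most $10\omega$ transfers, and raise the distance to $\bar{\boldsymbol s}$ by at most $10\omega$ in total. Each Case 1 transfer lowers that distance by one. Therefore the stage makes at most

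$$d(\boldsymbol s_0,\bar{\boldsymbol s})+20\omega \tag{12}$$

transfers, in at most

$$2T_0+1+\big(d(\boldsymbol s_0,\bar{\boldsymbol s})+10\omega\big)/B \tag{13}$$

steps.

*Distance to the optimum.* At the end of the stage, let $\lambda$ be the $\prec$-last reference of an occupied active slot. The reference of every empty active slot is $\succeq\lambda$. Let $y_i$ be the number of slots of user $i$ that are $\preceq\lambda$, and put

$$\varepsilon_i=a-1+\eta|\bar n_i-n_{i,0}|.$$

Only active slots are ever moved. So an active slot whose reference is defined by the value $p$ in 1.2 lies within $g(|p-n_{i,0}|)-1$ positions of that reference. The slots $(i,\bar n_i)$ and $(i,\bar n_i+1)$, when they exist, are active, and for them $p$ lies between $n_{i,0}$ and $\bar n_i$. Each is therefore within $\varepsilon_i$ positions of its reference.

It follows that $|y_i-\bar n_i|\le\varepsilon_i$, except that the bound is $\varepsilon_i+1$ for the user owning $\lambda$. Since $N(a-1)\le\omega$,

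$$Y:=\sum_i|y_i-\bar n_i|\le2\omega+2\eta\,d(\boldsymbol s_0,\bar{\boldsymbol s}).$$

Both $[y_1,\dots,y_N]$ and $\boldsymbol s^*$ describe initial segments of $\prec$. Hence $\sum_i|y_i-n_i^*|=|\sum_iy_i-K|\le Y$, and

$$d(\bar{\boldsymbol s},\boldsymbol s^*)\le Y\le2\omega+2\eta\big(D+d(\bar{\boldsymbol s},\boldsymbol s^*)\big).$$

As $\eta D=\omega$ and $\eta\le1/4$, we obtain $d(\bar{\boldsymbol s},\boldsymbol s^*)\le8\omega$. Substituting $d(\boldsymbol s_0,\bar{\boldsymbol s})\le d(\boldsymbol s_0,\boldsymbol s^*)+8\omega$ in (12) and (13), and using (11), gives the stated bounds. $\blacksquare$

*Proof of Lemma 3.2:* Each of the at most three runs in 2.2 and 2.3 moves at most $3tb\le3(E+t)\le6E$ resources and then moves them back. In 2.2, the users outside $G$ hold at least $K/2\ge6E$ resources, so the run is feasible. This gives the bounds on steps and transfers, and also $Z\le18E+2E$. The box contains $\bar{\boldsymbol s}$ by construction. The bounds $\beta_j$ and $\alpha_N$ are valid because $d(\bar{\boldsymbol s},\boldsymbol s^*)\le E$.

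In 2.2, call $i\in G$ *short* while $\bar n_i+x_i<n_i^*$. Short users are served before all others. So each step either gives $b$ resources to users that were short at its start, or doubles $x_i+1$ for every short user.

A short user has $x_i\le2(n_i^*-\bar n_i)-1$ after being served. Short users therefore receive at most $2E$ resources in total, and at most $2E/b\le2t$ steps are of the first kind. A user still short after $3t$ steps would have $x_i+1\ge2^t>E$, which is impossible. Hence $\beta_i\ge n_i^*$.

The same argument applies to 2.3, with the users satisfying $\bar n_i-x_i>n_i^*$ in place of short users. Such a user gives up the full $x_i+1$ in a step of the second kind, unless it runs out of resources and so ceases to satisfy the inequality. Hence $\alpha_i\le n_i^*$. $\blacksquare$

*Proof of Lemma 3.3:* Each iteration starts with a box that contains $\boldsymbol s^*$ and the current allocation $\boldsymbol s$, and with $Z\le20E\le K$.

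We first implement 3.1. We have $\sum_im_i\le\sum_i\beta_i\le K+Z\le2K$. Split the tested users other than $N$ into the longest prefix with $\sum m_i\le K$, the next user, and the rest. If user $N$ is tested, let it form a fourth group. Each group has $\sum m_i\le K$ and omits at least one user.

For each group, set $n_i=m_i$ within the group. Restore feasibility by changing the other holdings in a single direction, observe, and return to $\boldsymbol s$. Each of these moves needs at most $Z$ transfers. Including 3.3, an iteration takes at most nine steps and $9Z$ transfers.

Of the $Z$ slots with $\alpha_i<m\le\beta_i$, the optimum occupies the first $\kappa$. Suppose $\kappa\le Z/2$. The threshold in 3.2 is crossed because $\sum_i c_i\ge3Z/4$. For each updated user, more than $\kappa$ of the $Z$ slots are $\preceq(i,m_i)$. That slot is thus empty in $\boldsymbol s^*$, and the update is valid.

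The users not updated satisfy $\sum3z_i/4\le Z/2$, so the updated users have total width at least $Z/3$. Each loses $z_i-c_i+1\ge z_i/4$ slots. Hence $Z$ falls to at most $11Z/12$. The case $\kappa>Z/2$ is the same with the order reversed.

There are therefore $O(\ln E)$ iterations, with at most $9\cdot12\cdot20E$ transfers in total. When $Z=0$, the current allocation is $\boldsymbol s^*$. $\blacksquare$

## Appendix II
## Proofs of the Lemmas of Section IV

*Proof of Lemma 4.1:* While $n_{i,k}<x$, only slots $(i,m)$ with $m\le x$ are observed for user $i$. Their values are the same for all $\ell_i\ge x$, so P1 follows by induction on $k$.

For P2, write (3) as

$$2w_k=\sum_i\Big(\sum_{h<k}|n_{i,h+1}-n_{i,h}|+|n_{i,k}-n_i^*|-|n_{i,0}-n_i^*|\Big).$$

Every term is nonnegative. For $i<N$ we have $n_{i,0}=0$, so the $i$th term is at least $2(\max_{h\le k}n_{i,h}-n_i^*)$. $\blacksquare$

*Proof of Lemma 4.2:* Take $\ell_1=x\in\{1,\dots,D\}$ and all other $\ell_j=0$. Then $n_1^*=x$, and clearly $R\ge1$. By averaging, some seed succeeds for at least $D/2$ values of $x$. Fix this seed.

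Let $y_k$ be the holding of user 1 at step $k$ when $\ell_1=D$. If $x$ succeeds, then P1 and P2 give $x\le y_k\le x+W$ for some $1\le k\le R$. Hence $D/2\le R(W+1)\le2RW$.

Given the allocation, the observation takes at most three values as $x$ varies, according to whether $n_{1,k}$ is less than, equal to, or greater than $x$. There are thus at most $3^k$ possibilities for $\boldsymbol s_k$. Different values of $x$ have different optima, none equal to $\boldsymbol s_0$. So $D/2\le\sum_{k=1}^R3^k<3^{R+1}/2$. Since $R\ge1$, this implies $R\ge(\ln D)/3$. $\blacksquare$

*Proof of Lemma 4.3:* In the base run, user $j\le q$ *crosses* at the first step $k$ with $n_{j,k}\ge\ell_j$. Its *overshoot* is $o_j=n_{j,k}-\ell_j$. Order the crossings by step and then by user index. Put $X_j=\min\{o_j,W\}$ if $j$ crosses and the earlier overshoots total at most $W$. Put $X_j=0$ otherwise. By considering the last crossing that is counted, we see that always

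$$\sum_{j\le q}X_j\le2W. \tag{14}$$

Fix the seed and all $\ell_j$ with $j\ne i$, in such a way that $\mathcal F_i$ occurs. Define the *marks* to be the multiples of $W$ in $[V,U]$, together with the numbers

$$\min\Big\{U,\ \max_{h\le k}n_{i,h}\Big\},\qquad \sigma_i\le k\le\tau_i$$

from the auxiliary run. List the marks as $b_1<\dots<b_r=U$. All are at least $V$, and (8) gives $r\le T+U/W\le2T\le VJ/2$. For $V\le x\le U$, let $b(x)$ be the least mark not below $x$. Then $b(x)-x\le W$.

Suppose $\ell_i=x\in[V,U]$. By P1, the base run agrees with the auxiliary run through the crossing of user $i$, which occurs at a step in $[\sigma_i,\tau_i]$. Hence $o_i\ge b(x)-x$. In the auxiliary instance $n_j^*\le\ell_j$ for all $j\neq i$ with $j\le q$, so P2 shows that the earlier overshoots total at most $w_{\tau_i}\le W$. Therefore $X_i\ge b(x)-x$.

For $u\le x<U$, (9) gives $\Pr[\ell_i=x]=\int_x^{x+1}uy^{-2}\,dy$. Let $a_1=V$, let $a_h=b_{h-1}+1$ for $h>1$, and let $\phi_h=\ln(b_h/a_h)\ge0$. The conditional mean of $X_i$ is at least

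$$\sum_{h=1}^r\int_{a_h}^{b_h}\frac{u(b_h-y)}{y^2}\,dy=u\sum_{h=1}^r\big(e^{\phi_h}-1-\phi_h\big)\ge\frac u2\sum_{h=1}^r\phi_h^2.$$

Moreover,

$$\sum_h\phi_h=\ln\frac UV-\sum_{h<r}\ln\Big(1+\frac1{b_h}\Big)\ge J-\frac rV\ge\frac J2.$$

By the Cauchy–Schwarz inequality, the conditional mean is at least $uJ^2/(8r)\ge uJ^2/(16T)$. Taking expectations in (14) and using (8),

$$\sum_{i\le q}\Pr[\mathcal F_i]\le\frac{32WT}{uJ^2}\le\frac q8. \qquad\blacksquare$$

*Proof of Lemma 4.4:* Work in the $i$th auxiliary run. List the slots $(j,x)$ with $i<j\le q$ and $x\le\ell_j$ that are ever occupied. Order them by the step at which they are first occupied, then by $j$, and then by $x$. Let $A_{j,x}$ be the event that $(j,x)$ is among the first $W$ entries of this list. Then

$$\sum_{j,x}\Pr[A_{j,x}]\le W. \tag{15}$$

Let $u\le x\le V$, and fix the seed and all parameters other than $\ell_j$. By P1, the event $A_{j,x}$ occurs either for all values $\ell_j\ge x$ or for none. It cannot occur if $\ell_j<x$. Also, $A_{j,V}$ implies $A_{j,x}$. Hence

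$$\Pr[A_{j,x}]=\frac ux\Pr[A_{j,x}\mid\ell_j=U]\ge\frac ux\Pr[A_{j,V}\mid\ell_j=U]=\frac Ux\Pr[A_{j,V},\ \ell_j=U].$$

Since $\sum_{x=u}^V1/x\ge J$, summing and applying (15) and (8) gives

$$\sum_j\Pr[A_{j,V},\ \ell_j=U]\le\frac W{UJ}\le\frac18.$$

In the auxiliary instance, (7) gives $n_j^*=0$ for $i<j<N$. On $\mathcal H_i$, property P2 therefore shows that at most $W$ listed slots have been occupied by step $\tau_i$. So $\mathcal H_i$ implies that $A_{j,V}$ occurs and $\ell_j=U$ for some $j$. $\blacksquare$

*Proof of Lemma 4.5:* Take

$$\rho=\big\lceil20(1+z)^{1/4}\big\rceil,\quad q=\Big\lfloor\frac M{2\sqrt{1+z}}\Big\rfloor,\quad u=\Big\lfloor\frac D{48qJ}\Big\rfloor,\quad T=\frac{QJ}{25000}.$$

Since $M/(1+z)=MQ/(M+Q)\ge C_0/2$, we have $q\ge M/(4\sqrt{1+z})\ge1$. Also $q\le N/2\le N-1$ and $\rho\le21(1+z)^{1/4}$. Thus

$$\frac q{\rho^2}\ge\frac M{1764(1+z)}\ge\frac{C_0}{3528}. \tag{16}$$

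Using $M\le W$ and $J\le\rho\le21\sqrt{1+z}$, we get

$$\frac D{48qJ}\ge\frac{Q\sqrt{1+z}}{24J}\ge\frac Q{504}\ge1.$$

Therefore $u\ge1$ and

$$D/96\le quJ\le D/48. \tag{17}$$

This gives the first condition in (8). The others follow from (16), (17), and $zD/M=W$:

- $U\le\rho^2D/(48q)\le D/25000$. Hence $4U\le D$ and $U/W\le T$.
- $UJ\ge\rho^2D/(96q)\ge(25/3)(1+z)D/M\ge8W$.
- $V\ge uJ\ge D/(96q)\ge Q/48$. Hence $VJ/4\ge T$.
- $quJ^2/(256W)\ge QJ/24576\ge T$.

Finally, $J\ge(1+\ln(1+z))/4$ and $z\ge\ln(1+z)$. Together with (16) and $M=Qz$, these give, for an absolute constant $c_1>0$,

$$\frac{Tq}{\rho^2}\ge c_1Q^2\,\frac{z\,(1+\ln(1+z))}{1+z}\ge c_1Q^2\ln(1+z). \qquad\blacksquare$$

## References

[1] C. G. Cassandras, L. Dai, and C. G. Panayiotou, "Ordinal optimization for a class of deterministic and stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 881–900, 1998.

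[2] L. Dai, C. G. Cassandras, and C. G. Panayiotou, "On the convergence rate of ordinal optimization for a class of stochastic discrete resource allocation problems," in *Proc. IEEE Conf. Decision and Control*, 1998, pp. 1692–1697.

[3] K. Gokbayrak and C. G. Cassandras, "Online surrogate problem methodology for stochastic discrete resource allocation problems," *J. Optim. Theory Appl.*, vol. 108, pp. 349–376, 2001.

[4] A. Shioura, "M-convex function minimization under L1-distance constraint," arXiv:1809.03126, 2018.

[5] T. Oki and A. Shioura, "Steepest descent algorithm for M-convex function minimization using long step length," arXiv:2503.01110, 2025.

[6] G. N. Frederickson and D. B. Johnson, "The complexity of selection and ranking in $X+Y$ and matrices with sorted columns," *J. Comput. Syst. Sci.*, vol. 24, pp. 197–208, 1982.

[7] D. S. Hochbaum, "Lower and upper bounds for the allocation problem and other nonlinear optimization problems," *Math. Oper. Res.*, vol. 19, pp. 390–409, 1994.

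[8] H. Kaplan, L. Kozma, O. Zamir, and U. Zwick, "Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps," arXiv:1802.07041, 2018.

[9] L. Hübschle-Schneider, P. Sanders, and I. Müller, "Communication efficient algorithms for top-$k$ selection problems," arXiv:1502.03942, 2015.

[10] R. Karp, E. Koutsoupias, C. Papadimitriou, and S. Shenker, "Optimization problems in congestion control," in *Proc. 41st IEEE Symp. Foundations of Computer Science*, 2000.

[11] Y. Dagan and K. Crammer, "A better resource allocation algorithm with semi-bandit feedback," in *Proc. Algorithmic Learning Theory*, 2018.

[12] J. L. Bentley and A. C. Yao, "An almost optimal algorithm for unbounded searching," *Inform. Process. Lett.*, vol. 5, pp. 82–87, 1976.

[13] M. Riedmiller and H. Braun, "A direct adaptive method for faster backpropagation learning: The RPROP algorithm," in *Proc. IEEE Int. Conf. Neural Networks*, 1993.

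[14] A. C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *Proc. 18th IEEE Symp. Foundations of Computer Science*, 1977.
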